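# Hidden Marginals in Neurosymbolic Learning: Exact Sample Complexity and Sublinear Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that mitigate learning imbalances in neurosymbolic learning need the marginal of the hidden labels. The known consistent estimator requires that the instances be independent and that the distribution of the weak labels determine the marginal. We determine the cost of estimating the marginal without either assumption.

Suppose the instances have a $d$-dimensional representation that admits an accurate linear probe. For every symbolic component and every class, the sample complexity is $\Theta(d^{1-1/k})$ for an explicit integer $k$, or $\Theta(d)$, or infinite. Learning the classifier takes $\Omega(d)$ samples, so in the first case the marginal is available long before the classifier is. A colour refinement test characterizes this case, and an estimator that runs in time linear in the data attains the optimal exponent. The same theory gives the best certifiable bounds on class-specific risks. With dependent digits, the MAX and SUM benchmarks cost $\Theta(\sqrt d)$ samples. The counterexample of Tsamoura, Wang and Roth costs $\Theta(d^{2/3})$, and addition modulo an odd $c$ costs $\Theta(d^{1-1/(c-1)})$.

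## 1 Introduction

In neurosymbolic learning (NeSy) [2, 3], a learner receives tuples $(x_1,\dots,x_M)$ together with a weak label $s=\sigma(y_1,\dots,y_M)$. The symbolic component $\sigma$ is known, and the gold labels $y_i$ are hidden. Tsamoura, Wang and Roth [1] showed that $\sigma$ can make some classes much harder to learn than others. They bounded the class-specific risks and proposed mitigation methods for training and testing time. The bounds and both methods take the marginal $\mathbf r$ of the hidden labels as input.

Their estimator fits $\mathbf r$ to the histogram of the weak labels. It is consistent if the instances are independent and the histogram determines $\mathbf r$. They exhibit a $\sigma$ that violates the second condition. On a benchmark that violates the first, they substitute the gold ratios. They name the computation of marginals as a topic for future work.

**Example 1.** Let $x_1,x_2$ be images of digits and $s=\max(y_1,y_2)$, and allow the digits to be dependent. The pairs with $s=7$ could be mostly $(7,7)$ or mostly $(7,0)$. The histogram is the same in both cases, so it cannot reveal how frequent class zero is.

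One could learn a classifier and count its predictions. For mitigation this is circular, since the marginal is needed while the classifier is still poor. We ask when the marginal can be estimated with fewer samples than learning requires, and with how many.

**Contributions.** We answer both questions for every $\sigma$ and every compact family of label distributions with positive marginals.

- We classify the sample complexity, with matching upper and lower bounds (Theorem 1). The lower bounds hold for all estimators.
- We characterize the sublinear case (Theorem 2). For pairs, the standard learnability condition already implies it (Corollary 3). For triples it does not.
- We give a linear-time estimator and determine its minimax rate (Theorem 6). It also yields optimal certificates for class-specific risks (Corollary 7).
- For independent instances, we obtain an analogous hierarchy for representations that are only weakly informative (Theorem 8).

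The proofs are in the appendix.

## 2 Preliminaries

**Data.** Let $|\mathcal Y|=c$, $M\ge2$ and $\sigma:\mathcal Y^M\to\mathcal S$. A sample is generated by drawing $\mathbf y$ from a law $\mu$ on $\mathcal Y^M$, drawing each $x_i$ independently from the distribution of class $y_i$, and revealing $(\mathbf x,\sigma(\mathbf y))$. We observe $m$ independent samples. The hidden marginal is
$$r_j=\frac1M\sum_{i=1}^M\mathbb P_\mu(Y_i=j).$$
We write $(X,Y)$ for the instance and label at a uniformly random position. The independent setting of [1] is $\mu=\mathbf r^{\otimes M}$. As in [2], $\sigma$ is *$M$-unambiguous* if the values $\sigma(j,\dots,j)$, $j\in\mathcal Y$, are distinct.

**Targets.** The learner knows that $\mu$ lies in a compact set $\Theta$ on which all $r_j$ are positive. It must estimate a continuous, nonconstant function $F:\Theta\to\mathbb R$, such as $r_j$.

**Representations.** Instances are seen through a map $\phi:\mathcal X\to\mathbb R^d$. Put
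$$g_j(x)=\big\langle\phi(x),\ \mathbb E[\phi(X)\mathbf 1\{Y=j\}]\big\rangle .$$
For whitened features, $g_j$ is the least-squares linear probe for class $j$. The learner does not know it. Except in Section 4.3, we assume the following, for a fixed $B\ge1$ and a small $\eta>0$:

- **(R1)** $\|\phi(x)\|^2\le Bd$ and $\mathbb E[\phi(X)\phi(X)^\top]\preceq B\,\mathbf I$.
- **(R2)** $|g_j(x)|\le B$ and $\mathbb E|g_j(X)-\mathbf 1\{Y=j\}|\le\eta$ for every $j$.

Benchmarks often draw instances uniformly from a pool of $d$ images. Both conditions then hold with $\phi(x)=\sqrt d\,\mathbf e_x$ and zero error, whatever the labels are. They also hold for any partition of $\mathcal X$ into $d$ nearly pure clusters with known, comparable masses.

The *sample complexity* is the least $m$ for which some estimator has error at most $\epsilon$, with probability at least $2/3$, on all problems satisfying these assumptions. Implicit constants never depend on $d$ or $m$.

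## 3 Theory: Characterizing The Cost Of Estimating Hidden Marginals

The weak labels of two tuples that share an instance are correlated, and the correlation carries information that the histogram lacks. In a pool of size $d$, connected groups of $k$ tuples first appear at $m\approx d^{1-1/k}$. Cycles appear only at $m\approx d$. So the information available below $d$ samples should be indexed by trees.

A *tree* $\tau$ has $|\tau|\ge1$ tuples. Each tuple $e$ has $M$ ordered slots and a weak label $s_e$, and the slots are partitioned into *vertices*. The bipartite multigraph that has one edge per slot, joining its tuple to its vertex, must be a tree. Let $v(e,i)$ be the vertex of slot $i$ of $e$. Define
$$W^\mu_s(\mathbf y)=\frac{\mu(\mathbf y)\mathbf 1\{\sigma(\mathbf y)=s\}}{\prod_i r_{y_i}},\qquad 
t_\tau(\mu)=\mathbb E\prod_{e}W^\mu_{s_e}\big(Z_{v(e,1)},\dots,Z_{v(e,M)}\big),\tag{1}$$
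where the $Z_v$ are i.i.d. with law $\mathbf r$. For independent labels, $t_\tau$ is the probability that tuples sharing instances as in $\tau$ receive the weak labels $s_e$. Write $\mu\equiv_k\mu'$ if $t_\tau(\mu)=t_\tau(\mu')$ for all $|\tau|\le k$.

**Definition.** The *order* of $F$ is the least $k\ge1$ such that $\mu\equiv_k\mu'$ implies $F(\mu)=F(\mu')$ on $\Theta$. It is $\infty$ if there is no such $k$. Two laws are *twins* if some coupling $\pi$ of their marginals satisfies
$$\big(W_s^\mu(\mathbf y)-W_s^{\mu'}(\mathbf y')\big)\prod_i\pi(y_i,y_i')=0\quad\text{for all }s,\mathbf y,\mathbf y'.\tag{2}$$
The target $F$ is *identifiable* if it takes equal values on twins in $\Theta$.

For the marginal of independent labels, order one is the injectivity condition of [1]. If $\sigma$ is $M$-unambiguous and the laws in $\Theta$ have full support, every $r_j$ is identifiable. Indeed, applying (2) to diagonal vectors forces $\pi$ to be diagonal.

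**Theorem 1 (Classification).** *Let $F$ have order $k$. Fix a sufficiently small $\epsilon>0$, and then a sufficiently small $\eta>0$. As $d\to\infty$, the sample complexity is*

1. *$\Theta(d^{1-1/k})$ if $k<\infty$;*
2. *$\Theta(d)$ if $k=\infty$ and $F$ is identifiable;*
3. *infinite if $F$ is not identifiable.*

*The lower bounds hold even if the distribution of $X$ is known.*

Learning an accurate classifier needs $\Omega(d)$ samples, since after $o(d)$ samples almost all of a randomly ordered pool is unseen. In case 1, estimation is therefore polynomially cheaper than learning. The next result describes the boundary of this case.

**Theorem 2 (Refinement test).** *The following are equivalent.*

1. *$\mu\equiv_k\mu'$ for every $k$.*
2. *$\mu\equiv_k\mu'$ for $k=M^{2c}$.*
3. *There are partitions $(C_a)$ and $(C'_a)$ of $\mathcal Y$, with $\mathbf r(C_a)=\mathbf r'(C'_a)$, such that for all $i,s,a_1,\dots,a_M$ and all $j\in C_{a_i}$, $j'\in C'_{a_i}$,*
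$$\frac{\mathbb P_\mu(Y_i=j,\ S=s,\ \mathbf Y\in\prod_lC_{a_l})}{r_j}=\frac{\mathbb P_{\mu'}(Y_i=j',\ S=s,\ \mathbf Y\in\prod_lC'_{a_l})}{r'_{j'}}.\tag{3}$$

**Corollary 3 (Pairs).** *Let $M=2$, let $\sigma$ be $M$-unambiguous, and let the laws in $\Theta$ have full support. Then every $r_j$ has order at most $4^c$.*

Conversely, when there are many classes and few weak labels, the exponent must be close to one.

**Proposition 4.** *Suppose $\Theta$ contains $\mathbf r^{\otimes M}$ for all $\mathbf r$ in a nonempty open subset of the simplex. Then some $r_j$ has order at least $\log(c-1)/\log(4M^2|\mathcal S|)$.*

## 4 Algorithms: Measuring Imbalances Before Learning

### 4.1 Estimating The Marginal Via Tree Statistics

In a general representation, instances need never repeat. We use inner products in place of repetitions. Put
$$\beta_k=\eta+m^{-1/2}+\big(d^{k-1}/m^k\big)^{1/2}.$$

> **Algorithm 1 (TreeFit).** *Input:* the samples and a size $K\le m$.
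>
> For each tree $\tau$ with $|\tau|\le K$:
>
> 1. Root $\tau$ at a tuple. Give each tuple $e$ its own block of $\lfloor m/|\tau|\rfloor$ samples. A non-root tuple $e$ shares its slot $i(e)$ with slot $p(e)$ of its parent.
> 2. From the leaves upwards, weight each sample in the block of $e$ by
> $$w_e(\mathbf x,s)=\mathbf 1\{s=s_e\}\prod_{e'\text{ child of }e}\langle\phi(x_{p(e')}),\mathbf v_{e'}\rangle .$$
> If $e$ is not the root, let $\mathbf v_e$ be the block average of $w_e(\mathbf x,s)\phi(x_{i(e)})$.
> 3. Let $\hat t_\tau$ be the average weight in the root block.
>
> Return $F(\hat\mu)$, where $\hat\mu$ minimizes $\max_\tau|t_\tau(\mu)-\hat t_\tau|/\beta_{|\tau|}$ over $\mu\in\Theta$.

The statistics take $O(md)$ time, and the final fit has dimension independent of $m$ and $d$. When $m\ll d$, the vectors $\mathbf v_e$ are mostly noise. The scalar at the root can nevertheless be accurate.

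**Lemma 5.** *For every fixed tree, $\mathbb E(\hat t_\tau-t_\tau(\mu))^2=O(\beta_{|\tau|}^2)$.*

The resulting rate is optimal in the accuracy as well as in the dimension. Define
$$\omega_K(\lambda)=\max\big\{|F(\mu)-F(\mu')|:\ \mu,\mu'\in\Theta,\ |t_\tau(\mu)-t_\tau(\mu')|\le\lambda\beta_{|\tau|}\text{ for all }|\tau|\le K\big\}.$$

**Theorem 6 (Minimax rate).** *For each $K$ there is a constant $C$ such that the following hold.*

1. *TreeFit has error at most $\omega_K(C)$ with probability at least $2/3$.*
2. *Suppose each law in $\Theta$ has full support and has the same marginal at all $M$ positions. Let $c/d\le\eta\le m^{-1/2}$ and $m\le d^{1-1/(K+1)}/C$. Then every estimator has, on some problem, error at least $\omega_K(1/C)/2$ with probability above $1/3$.*

### 4.2 Class-Specific Risks And Testing Time Mitigation

Let $f$ be a fixed classifier with confusion matrix $H_{ja}=\mathbb P(f(X)=a\mid Y=j)$ and class-specific risks $R_j(f)=1-H_{jj}$. Treat the pair $(y,f(x))$ as the label of $x$, and append the predictions $f(x_1),\dots,f(x_M)$ to the weak label.

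This is again a problem of the form in Section 2. Its label law is $\mu(\mathbf y)\prod_iH_{y_ia_i}$, and $F=R_j(f)$ is a continuous target. Our assumptions now concern the pairs. The entries of $H$ must be positive, and (R2) must hold for the pairs, as it does in a pool. We assume that $f$ is observed only on the sample.

Consider the programs
$$\Phi_k(\mu)=\max\{F(\mu'):\mu'\in\Theta,\ \mu'\equiv_k\mu\}.\tag{4}$$
The risk program of [1] assumes independent labels with known $\mathbf r$ and constrains only the partial risk. It is a relaxation of $\Phi_1$. Each level of (4) is the best possible bound in its own range of sample sizes.

**Corollary 7 (Optimal certificates).** *Let $d\to\infty$ with $d^{1-1/k}\ll m\ll d^{1-1/(k+1)}$ and $c/d\le\eta=o(1)$. Call a statistic $U$ valid if $\mathbb P(U\ge F(\mu))\to1$ uniformly over all problems. Some valid statistic converges in probability to $\Phi_k(\mu)$. Conversely, for each $\mu$ there are problems with label law $\mu$ on which any given valid statistic satisfies $\mathbb P(U\ge\Phi_k(\mu))\to1$.*

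An estimate $\hat H$ also gives a mitigation rule. For class weights $w_j\in[0,1]$, replace each prediction $a$ by $\arg\max_jw_j\hat H_{ja}$. The weighted accuracy of a relabelling $a\mapsto j(a)$ is $\sum_aw_{j(a)}H_{j(a),a}$. Hence the risk $\sum_jw_jR_j$ of this rule is within $2c\max_{j,a}|\hat H_{ja}-H_{ja}|$ of the best relabelling.

### 4.3 Weakly Informative Representations

For independent instances, sublinear estimation does not need an accurate probe. Let $\Gamma$ be the Gram matrix of the $c$ vectors $\mathbb E[\phi(X)\mathbf 1\{Y=j\}]$. Replace (R1) and (R2) by:

- **(W)** $\mathbb E\phi(X)=0$, $\mathbb E[\phi(X)\phi(X)^\top]\preceq\mathbf I$, and $\Gamma\succeq\lambda\mathbf I$ on $\mathbf 1^\perp$ for a fixed $\lambda>0$.

Apart from normalization, this only asks that the class means be affinely independent. The labels may be very noisy, and $\Gamma$ is unknown.

Call a tree *thin* if each vertex has at most two slots. For a thin tree, sum over all assignments of labels to slots and define
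$$t_\tau(\mathbf r,\Gamma)=\sum_{y}\ \prod_e\mathbf 1\{\sigma(\mathbf y_e)=s_e\}\prod_{\text{vertices }\{u\}}r_{y_u}\prod_{\text{vertices }\{u,u'\}}\Gamma_{y_uy_{u'}}.\tag{5}$$
The *thin order* of $F$ is the least $k$ for which the values (5) with $|\tau|\le k$ determine $F$. Here $\mathbf r^{\otimes M}$ ranges over $\Theta$, and $\Gamma$ over the positive semidefinite matrices with kernel $\mathbb R\mathbf 1$.

**Theorem 8.** *Assume independent instances and (W). If $F$ has finite thin order $k$, its sample complexity is $\Theta(d^{1-1/k})$ for all sufficiently small fixed $\epsilon,\lambda$. Otherwise, for every $\delta>0$, it is $\Omega(d^{1-\delta})$ for all sufficiently small $\epsilon,\lambda$.*

## 5 Benchmarks

We now compute the order for concrete tasks. "Independent" means that $\Theta$ consists of the product laws with all $r_j\ge b$. "Dependent" means all laws, or all exchangeable laws, with all $\mu(\mathbf y)\ge b$. In both cases $b>0$ is a sufficiently small constant.

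**Proposition 9.** *In each of the following tasks, every $r_j$ has the stated order and sample complexity.*

| | Symbolic component | Labels | Order | Samples |
|---|---|---|---|---|
| (a) | Maximum or sum of $M$ digits | independent | $1$ | $\Theta(1)$ |
| (b) | Maximum or sum of $M$ digits | dependent | $2$ | $\Theta(d^{1/2})$ |
| (c) | $\mathbf 1\{\sum_{i=1}^4y_i\in\{1,2,4\}\}$ on bits | independent | $3$ | $\Theta(d^{2/3})$ |
| (d) | $y_1+y_2 \bmod c$, with $c\ge3$ odd | independent | $c-1$ | $\Theta(d^{1-1/(c-1)})$ |
| (e) | $(a_1+a_2+z_1,\ a_2+a_3)\bmod3$, with $y_i=(a_i,z_i)\in\mathbb Z_3\times\{0,1\}$ | independent | $\infty$ | $\Theta(d)$ |

Row (a) is the case that [1] already covers, and row (c) is its counterexample. All five tasks are $M$-unambiguous.

**Example 2 (Example 1, continued).** Row (b) has a closed-form estimator. Let $A_{sj}=\frac1M\sum_i\mathbb P(S=s,Y_i=j)$. Average $t_\tau$ over the $M^2$ ways of joining two tuples with weak labels $s,s'$. The result is the $(s,s')$ entry of
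$$G=LL^\top,\qquad L=A\operatorname{diag}(\mathbf r)^{-1/2}.$$
For both the maximum and the sum, the rows $s=0,\dots,9$ of $L$ form a lower triangular matrix with positive diagonal. They are therefore the Cholesky factor of the leading block of $G$, and any other rows follow by a linear solve. Finally,
$$r_j=\Big(\sum_sL_{sj}\Big)^2.\tag{6}$$

This also recovers $A$. For any fixed classifier, $\frac1M\sum_i\mathbb P(S=s,f(X_i)=a)=(AH)_{sa}$, and $A$ has full column rank. These operations are smooth near the compact set of true values. By Lemma 5, the marginal and all class-specific risks can thus be estimated with error $O(\eta+m^{-1/2}+\sqrt d/m)$.

## 6 Related Work

**NeSy.** Wang, Tsamoura and Roth [2] and He and Li [5] study when a classifier is learnable. Marconato et al. [4] study reasoning shortcuts, which correspond to our twins. The rank criterion of Tao et al. [6] uses a transition matrix derived from the label distribution, and Example 2 estimates such a matrix. Naik et al. [7] use similarity between representations to discard candidate labels. We know of no earlier sublinear estimator or matching lower bound for the hidden marginal when the histogram does not determine it.

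**Estimation without learning.** Kong and Valiant [8] use products of inner products along chains to estimate the quality of the best linear predictor from $o(d)$ samples. TreeFit extends that idea to trees of weakly labelled tuples. Zhu, Song and Liu [9] estimate class priors and noise rates from agreement among the noisy labels of neighbours. Lower bounds that match collision statistics, and exponents of the form $1-1/k$, are familiar from distribution testing [10, 11].

**Trees and refinement.** The link between tree counts and colour refinement is due to Dvořák [12] and to Dell, Grohe and Rattan [13]. Böker [14] treats hypergraphs. Theorem 2 adapts this link to weighted, labelled tuples. Bollobás and Riordan [15] discuss when different kernels give equivalent sparse random graphs. Appendix B uses the comparison of sampling with and without replacement of Diaconis and Freedman [16].

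## 7 Conclusions and Future Work

The cost of estimating a hidden marginal is determined by the size of the smallest trees of tuples that reveal it. Fitting the histogram is the first level of an infinite hierarchy, and every finite level is cheaper than learning.

**Comments on the theory.** We treat $c$ and $M$ as fixed, and the constants may grow quickly with them. The labels in a tuple may be dependent, but the instances must be independent given their labels. The estimator for case 2 of Theorem 1 uses exhaustive search. Whether that case admits a polynomial-time estimator with $O(d)$ samples is left open, as is the empirical performance of TreeFit.

## Appendix Organization

- Appendix A analyzes the tree statistics.
- Appendix B constructs the hard problems.
- Appendices C, D and E prove the remaining results of Sections 3, 4 and 5.

## A Proof of Lemma 5

Write $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$, $k=|\tau|$ and $n=\lfloor m/k\rfloor$. Each vertex has one *top* slot, which lies in its tuple nearest the root. Call its other slots *lower*. Unrolling the recursion shows that $\hat t_\tau$ is the average, over all choices of one sample per block, of
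$$h=\prod_e\mathbf 1\{S_e=s_e\}\prod_v\ \prod_{u\text{ lower in }v}\kappa(X_{\mathrm{top}(v)},X_u).$$

**Bias.** Condition on all hidden labels, so that the instances are independent. Integrating out a lower slot with label $l$ replaces its factor by $g_l(X_{\rm top})/r_l$. A vertex with top label $j$ and lower labels $l_1,\dots,l_a$ therefore contributes
$$\mathbb E\Big[\prod_i\frac{g_{l_i}(X)}{r_{l_i}}\ \Big|\ Y=j\Big]=r_j^{-a}\,\mathbf 1\{l_1=\dots=l_a=j\}+O(\eta),$$
by (R2). Summing against $\prod_e\mu(\mathbf y_e)\mathbf 1\{\sigma(\mathbf y_e)=s_e\}$ gives $\mathbb Eh=t_\tau(\mu)+O(\eta)$.

**Variance.** For a set $J$ of tuples, let $h_J$ be the conditional expectation of $h$ given their instances and labels. Two terms of the average that use the same samples exactly in the blocks of $J$ have covariance at most $\mathbb Eh_J^2$. Hence
$$\operatorname{Var}\hat t_\tau\le\sum_{J\neq\emptyset}n^{-|J|}\,\mathbb Eh_J^2.\tag{7}$$

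Expand $h_J$ over the labels outside $J$. It is a sum of $O(1)$ terms, each a bounded multiple of a product $\prod_vQ_v$. The factor $Q_v$ depends only on the $a_v$ slots of $v$ that lie in $J$. Given the labels, the factors are independent. We claim that
$$\mathbb E[Q_v^2\mid\text{labels}]=O\big(d^{\max(a_v-1,0)}\big).\tag{8}$$

By (R1), the second moment matrix of $\phi$ within each class has operator norm $O(1)$. So $\mathbb E[\kappa(x,X)^2\mid Y]=O(d)$ for every $x$. Write $a=a_v$.

If the top slot lies in $J$, then $Q_v$ is a bounded function times $a-1$ factors $\kappa(X_{\rm top},X_u)$. These are independent given $X_{\rm top}$, which proves (8).

Otherwise, $Q_v=\langle N,\phi(X_1)\otimes\dots\otimes\phi(X_a)\rangle$, where $N=\mathbb E[b(X)\phi(X)^{\otimes a}\mid Y=j]$ for a bounded function $b$. Thus $\mathbb EQ_v^2=O(\|N\|^2)$. For $a\le1$, we have $\|N\|=O(1)$ by Cauchy–Schwarz. For $a\ge2$, take $X,X'$ independent from class $j$. Then
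$$\|N\|^2=\mathbb E[b(X)b(X')\kappa(X,X')^a]\le O(d^{a-2})\,\mathbb E\kappa(X,X')^2=O(d^{a-1}).$$
This proves (8).

The tuples in $J$ form a forest, so $\sum_v\max(a_v-1,0)\le|J|-1$. By (7), the variance is $O(\sum_{i=1}^kd^{i-1}/m^i)=O(1/m+d^{k-1}/m^k)$. ∎

## B The Hard Problems

Given $\mu$, split $[0,1]$ into consecutive intervals of lengths $r_j$, one per class. Also cut $[0,1]$ into $d$ equal cells, named by a uniformly random permutation of $[d]$. For a uniform point of $[0,1]$, let $Y$ be its class and $X$ the name of its cell. Set $\phi(x)=\sqrt d\,\mathbf e_x$.

Then $X$ is uniform and $g_j(x)=\mathbb P(Y=j\mid X=x)$. Fewer than $c$ cells are *mixed*, meaning that they contain more than one class. So (R1) and (R2) hold whenever $\eta\ge c/d$.

Let $P_\mu$ be the law of $m$ samples, averaged over the permutation. An array $\mathbf x\in([d]^M)^m$ groups its slots into vertices by equality. Let $\mathcal G_K$ be the set of arrays whose components are all trees with at most $K$ tuples. We allow $K=\infty$.

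**Lemma 10.** *For $\mu,\mu'\in\Theta$,*
$$\|P_\mu-P_{\mu'}\|_1\le O\Big(\frac md+\frac{m^{K+1}}{d^K}\Big)+d^{-Mm}\sum_{\mathbf x\in\mathcal G_K}\sum_{\mathbf s}\Big|\prod_\tau t_\tau(\mu)-\prod_\tau t_\tau(\mu')\Big|.\tag{9}$$
*Here $\tau$ ranges over the components of $\mathbf x$, with weak labels given by $\mathbf s$. For $K=\infty$, the term $m^{K+1}/d^K$ is omitted.*

*Proof.* We may assume that $m/d$ is below a small constant. Let $Z_1,\dots,Z_d$ be i.i.d. with law $\mathbf r$, and define the nonnegative measure
$$\tilde P_\mu(\mathbf x,\mathbf s)=d^{-Mm}\,\mathbb E\prod_{\ell=1}^mW^\mu_{s_\ell}(Z_{x_{\ell1}},\dots,Z_{x_{\ell M}}).$$
On forests it equals $d^{-Mm}\prod_\tau t_\tau(\mu)$. The first two steps show that it is close to $P_\mu$.

*Step 1: total mass.* Let $\mathbf r+\Delta$ be the empirical law of the $Z_v$. The mass of $\tilde P_\mu$ is $\mathbb E\,\Xi^m$, where
$$\Xi=\sum_{\mathbf y}\mu(\mathbf y)\prod_i(1+\Delta_{y_i}/r_{y_i}).$$
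The term linear in $\Delta$ is $M\sum_j\Delta_j=0$. So $\Xi\le1+C\|\Delta\|_\infty^2$. Hoeffding's inequality gives $\mathbb P(\|\Delta\|_\infty^2>u)\le2ce^{-2du}$. The mass is therefore at most $\mathbb Ee^{Cm\|\Delta\|_\infty^2}=1+O(m/d)$.

*Step 2: pointwise comparison.* Let $P^\circ$ be the part of $P_\mu$ in which no mixed cell is sampled. Its mass is at least $1-cMm/d$. Given the permutation, a fixed tuple of unmixed cells with labels $\mathbf y$ is drawn with weak label $s$ with probability $d^{-M}W_s^\mu(\mathbf y)$.

Fix $v\le Mm$ distinct names and prescribe their labels, with $v_j$ of them in class $j$. The probability that they are unmixed and have these labels is zero if some $v_j>dr_j$. Otherwise it is at most
$$\prod_jr_j^{v_j}\cdot\frac{\prod_j\prod_{0\le i<v_j}(1-i/(dr_j))}{\prod_{0\le i<v}(1-i/d)}.$$
Sort the $v$ numbers $i/(dr_j)$ as $a_0\le\dots\le a_{v-1}$. At most $ud+c$ of them are at most $u$, so $a_i\ge(i-c)/d$. The fraction is thus at most $(1-v/d)^{-c}$.

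It follows that $P^\circ\le(1+O(m/d))\tilde P_\mu$ pointwise. Together with the two mass bounds, this gives
$$\|P_\mu-\tilde P_\mu\|_1=O(m/d).\tag{10}$$

*Step 3: cycles and large components.* Given the permutation, the tuples are independent, and each takes any given value with probability $O(d^{-M})$. A cycle through $\ell$ tuples imposes $\ell$ equalities on disjoint pairs of slots. So cycles occur with probability at most $\sum_{\ell\ge1}(Cm/d)^\ell=O(m/d)$. A connected set of $K+1$ tuples imposes $K$ independent equalities, so one occurs with probability $O(m^{K+1}/d^K)$.

Steps 1 to 3 also apply to $\mu'$, and the triangle inequality gives (9). ∎

## C Proofs for Section 3

### Proof of Theorem 2

Consider trees rooted at a vertex, including the empty tree. For such a tree, let $u_\tau(j)$ be the expectation in (1) conditioned on the root having label $j$. View $u_\tau$ as a function on two disjoint copies of $\mathcal Y$, computed with $\mu$ on the first and $\mu'$ on the second. Let $\Lambda(u)$ be the $\mathbf r$-mean of $u$ on the first copy minus its $\mathbf r'$-mean on the second. Then $\Lambda(u_\tau)=t_\tau(\mu)-t_\tau(\mu')$.

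The functions $u_\tau$ are generated from the constant $1$ by two multilinear operations. One is the pointwise product, which glues two roots. The other attaches a new tuple:
$$(u_l)_{l\ne i}\ \longmapsto\ \Big(j\mapsto\frac1{r_j}\,\mathbb E\Big[\mathbf 1\{Y_i=j,S=s\}\prod_{l\ne i}u_l(Y_l)\Big]\Big).$$

*(2) implies (1).* Let $\mathcal A_n$ be the span of the $u_\tau$ with $|\tau|\le M^n-1$. Both operations map $\mathcal A_n$ into $\mathcal A_{n+1}$. The dimensions lie between $1$ and $2c$, so $\mathcal A_n=\mathcal A_{n+1}$ for some $n<2c$. This space $\mathcal A$ is closed under both operations and hence contains every $u_\tau$. By (2), $\Lambda$ vanishes on it. The converse implication is immediate.

*(1) implies (3).* The space $\mathcal A$ is a unital algebra of functions on a finite set. It therefore consists of the functions that are constant on the cells of a partition. Let $C_a$ and $C'_a$ be the parts of cell $a$ in the two copies. Applying $\Lambda$ to cell indicators gives equal masses. Attaching a tuple to cell indicators gives a function in $\mathcal A$, which is equation (3).

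*(3) implies (1).* The functions that are constant on every $C_a\sqcup C'_a$ are closed under both operations, and $\Lambda$ vanishes on them. ∎

### Proof of Theorem 1

**Case 1.** By compactness, there is $\gamma>0$ such that laws whose statistics of size at most $k$ differ by at most $\gamma$ have values of $F$ within $\epsilon$. For small $\eta$ and $m\ge Cd^{1-1/k}$ with $C$ large, all of $\beta_1,\dots,\beta_k$ are as small as we wish. Part 1 of Theorem 6, which uses only Lemma 5, gives the upper bound.

For $k\ge2$, choose $\mu\equiv_{k-1}\mu'$ with $F(\mu)\neq F(\mu')$, and let $2\epsilon$ be smaller than the difference. With $K=k-1$, the sum in (9) vanishes. If $m$ is at most a small constant times $d^{1-1/k}$, the total variation distance is below $1/3$. No estimator then succeeds with probability $2/3$ under both laws. For $k=1$, the lower bound holds because $F$ is nonconstant.

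**Case 2, lower bound.** By Theorem 2, two laws with different values of $F$ agree on all trees. With $K=\infty$, (9) bounds their distance by $O(m/d)$.

**Case 2, upper bound.** Let $\mathcal H$ be the multiclass linear classifiers over $\phi$. By (R2) and Markov's inequality, $h^*=\arg\max_jg_j\in\mathcal H$ has error at most $2c\eta$.

For $h,h'\in\mathcal H$, let $\hat P$ be the empirical law of $(h(\mathbf x),h'(\mathbf x),s)$. Let $\hat\pi$ be the empirical law of $(h(x),h'(x))$ over all $Mm$ instances. Call $(\nu,h)\in\Theta\times\mathcal H$ *consistent* if the empirical law of $h(x)$ is within $\gamma$ of the marginal of $\nu$, and
$$\Big|\hat P(\mathbf y,\mathbf y',s)-W^\nu_s(\mathbf y)\prod_i\hat\pi(y_i,y'_i)\Big|\le\gamma\quad\text{for all }h',\mathbf y,\mathbf y',s.\tag{11}$$
The estimator returns $F(\nu)$ for any consistent pair.

The events involved are Boolean combinations of $O(1)$ halfspaces in $O(d)$ dimensions, so they have VC dimension $O(d)$. With $m=Cd/\gamma^2$ and probability at least $2/3$, all their empirical frequencies are accurate to a small multiple of $\gamma$ [17]. Assume this, and take $\eta\le\gamma/C$.

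For any $h'$, let $\pi$ be the law of $(Y,h'(X))$. Conditional independence gives
$$\mathbb P(\mathbf Y=\mathbf y,\ h'(\mathbf X)=\mathbf y',\ S=s)=W_s^\mu(\mathbf y)\prod_i\pi(y_i,y'_i).\tag{12}$$
Hence $(\mu,h^*)$ is consistent.

Now let $(\nu,h)$ be any consistent pair, and let $\pi$ be the law of $(Y,h(X))$. Compare (11) for $h'=h^*$ with (12) for $h'=h$. This shows that the left side of (2), for $\mu$ and $\nu$, is $O(\gamma)$ in absolute value. The marginals of $\pi$ are within $O(\gamma)$ of those of $\mu$ and $\nu$.

If $|F(\mu)-F(\nu)|>\epsilon$ were possible for arbitrarily small $\gamma$, a convergent subsequence of $(\mu,\nu,\pi)$ would give twins with different values of $F$. So some constant $\gamma$ suffices.

**Case 3.** Take twins with different values of $F$, and their coupling $\pi$. Let $X\sim\pi$ on $\operatorname{supp}\pi$, and let $\phi(x)=\mathbf e_x/\sqrt{\pi(x)}$, padded with zeros. Label $X$ by its first coordinate under $\mu$, and by its second under $\mu'$. Both problems satisfy (R1) and (R2) for large $d$. By (2), their samples have the same law. ∎

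### Proof of Corollary 3

Suppose $\mu\equiv_{4^c}\mu'$, and take matched cells $C=C_a$ and $C'=C'_a$ from Theorem 2. Let $p(s)$ be the common value in (3) for $i=1$ and $a_1=a_2=a$.

By full support, the support of $p$ equals $\{\sigma(j,l):l\in C\}$ for each $j\in C$, and likewise for $C'$. So it has at most $\min(|C|,|C'|)$ elements. It also contains the distinct values $\sigma(j,j)$ for $j\in C\cup C'$. Hence $C=C'$, the support consists of these diagonal values, and each map $l\mapsto\sigma(j,l)$ is injective on $C$.

For $j,l\in C$, we therefore have $\mu(j,l)=r_j\,p(\sigma(j,l))$. The same argument with $i=2$ gives $\mu(j,l)=r_l\,q(\sigma(j,l))$ for a function $q$ with the same support. Taking $j=l$ shows that $p=q$. So $\mathbf r$ is constant on $C$, and similarly so is $\mathbf r'$. Their masses on $C$ agree, so $\mathbf r=\mathbf r'$. ∎

### Proof of Proposition 4

A tree with $i$ tuples is specified by a rooted plane tree on $i$ nodes, a pair of positions on each edge, and $i$ weak labels. So there are at most $\sum_{i\le k}(4M^2)^{i-1}|\mathcal S|^i\le(4M^2|\mathcal S|)^k$ statistics of size at most $k$. If all $r_j$ have order at most $k$, these statistics form a continuous injection on an open subset of $\mathbb R^{c-1}$. By invariance of domain, there are at least $c-1$ of them. ∎

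## D Proofs for Section 4

### Proof of Theorem 6

By Lemma 5 and Markov's inequality, with probability at least $2/3$ we have $|\hat t_\tau-t_\tau(\mu)|\le C\beta_{|\tau|}/2$ for all $|\tau|\le K$. The minimizer $\hat\mu$ then satisfies the same inequalities. This proves part 1.

For part 2, let $\mu,\mu'$ attain $\omega_K(1/C)$. Fix the shape of a tree with $i\le K$ tuples and let its weak labels vary. Since the position marginals are equal, summing out leaf tuples one at a time shows that the values $t_\tau(\mu)$ form a probability distribution. By full support and compactness, its support does not depend on $\mu$, and its nonzero entries are bounded below.

The squared Hellinger distance between the two distributions is therefore $O(\beta_i^2/C^2)=O(d^{i-1}m^{-i}/C^2)$. A uniform array has $O(m^id^{1-i})$ components of size $i$ in expectation. Squared Hellinger distance is subadditive over products, so the sum in (9) is $O(1/C)$. The other term is also $O(1/C)$. For large $C$, the total variation distance is below $1/3$, and the two-point argument gives the claim. ∎

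### Proof of Corollary 7

Here $\beta=\max_{i\le k}\beta_i\to0$. Let $U$ be the maximum of $F(\nu)$ over the $\nu\in\Theta$ with $|t_\tau(\nu)-\hat t_\tau|\le\sqrt\beta$ for all $|\tau|\le k$, or over all of $\Theta$ if there is no such $\nu$. By Lemma 5, with probability tending to one uniformly, every $\nu\equiv_k\mu$ is feasible. So $U$ is valid. On this event, every feasible law has statistics within $2\sqrt\beta$ of those of $\mu$. Compactness gives $U\to\Phi_k(\mu)$.

Conversely, let $\mu'$ attain (4). Lemma 10 gives $\|P_\mu-P_{\mu'}\|_1\to0$. A valid statistic is at least $F(\mu')$ with probability tending to one under $P_{\mu'}$, and hence under $P_\mu$. The same then holds for some choice of the permutations. ∎

### Proof of Theorem 8

**Upper bound.** For a thin tree, $\hat t_\tau$ is unbiased for (5). In the proof of Lemma 5, only $a_v\le2$ occurs, and (W) suffices for (8). For $a_v=2$, we have $\mathbb E[\kappa(X,X')^2\mid Y,Y']=O(d)$. For $a_v\le1$, the factor is a constant or the inner product of $\phi(X)$ with a vector of norm $O(1)$. The admissible pairs $(\mathbf r,\Gamma)$ lie in a compact set, on which we fit the statistics as in case 1 of Theorem 1.

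**Lower bound.** Suppose $(\mathbf r,\Gamma)$ and $(\mathbf r',\Gamma')$ agree on thin trees of size at most $K$ but have different values of $F$. It suffices to prove a lower bound of $\Omega(d^{1-1/(K+1)})$.

Let $\zeta_1,\dots,\zeta_d\in\mathbb R^c$ have i.i.d. bounded coordinates whose first $K+2$ moments are those of a standard Gaussian. Gaussian quadrature provides such a law. Set $\xi_v=\rho\,\Gamma^{1/2}\zeta_v$ for a small constant $\rho$, the same for both hypotheses. Let $X=(v,z)$ be uniform on $[d]\times\{\pm1\}$, and put
$$\phi(v,z)=z\sqrt d\,\mathbf e_v,\qquad\mathbb P(Y=\cdot\mid v,z)=\mathbf r+z\xi_v.$$
The marginal is exactly $\mathbf r$. The Gram matrix is $d^{-1}\sum_v\xi_v\xi_v^\top$, which converges to $\rho^2\Gamma$ in probability. So (W) holds for small $\lambda$, with probability $1-o(1)$.

Group the sampled slots by $v$. As in Step 3 of Lemma 10, all components are trees with at most $K$ tuples, except with probability $O(m/d+m^{K+1}/d^K)$.

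Condition on such a sample of instances. The probability of the weak labels of a component is a polynomial of degree at most $K$ in each $\xi_v$. Its expectation is therefore given by Wick's formula. Each term pairs up some slots within vertices and assigns $\mathbf r$ to the unpaired slots. Splitting the vertices of a tree in this way leaves a forest of thin trees. The term is thus a product of statistics (5) of size at most $K$, times a sign and a power of $\rho$.

These terms agree under the two hypotheses, and so do the conditional laws of the weak labels. The two-point argument finishes the proof. ∎

## E Proof of Proposition 9

All five targets are identifiable, so by Theorem 1 it suffices to compute the orders.

**(a)** The distribution function of the maximum, and the generating function of the sum, are the $M$-th powers of those of $\mathbf r$.

**(b)** Formula (6) shows that the order is at most two. For each digit $j$, some two vectors have the same weak label but contain $j$ a different number of times. For the maximum, use $(a,\dots,a)$ and $(a,0,\dots,0)$ for a suitable $a$. For the sum, replace a suitable pair $(a,a)$ by $(a-1,a+1)$. Start from the uniform law and move a little mass from the permutations of one vector to those of the other. This changes $r_j$ and preserves the histogram, so the order is not one.

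**(c)** Write $p=r_1$. Then $\mathbb P(S=1)=\Psi(p)=3p^4-6p^2+4p$. The derivative $\Psi'(p)=12p^3-12p+4$ is convex on $[0,1]$, positive at the endpoints and negative at $1/2$. It therefore has exactly two roots $p_-<p_+$ there.

Let $u(y)=\mathbb P(S=1\mid Y_1=y)$, so that $u(1)-u(0)=\Psi'(p)/4$. Trees with at most two tuples reveal exactly $\Psi(p)$ and
$$V(p)=\operatorname{Var}u(Y)=p(1-p)\Psi'(p)^2/16.$$
For $z\in[\Psi(p_+),\Psi(p_-)]$, let $a(z)\le p_-$ and $b(z)\ge p_+$ solve $\Psi=z$. Both stay away from $0$ and $1$. The continuous function $V(a(z))-V(b(z))$ is positive at the left endpoint and negative at the right one. It has a zero, so the order exceeds two.

Three tuples sharing one vertex reveal $\mathbb Eu(Y)^3$. A variable with at most two values is determined by its first three moments, so the law of $u(Y)$ is now known. Suppose that $p\ne p'$ give the same law.

If $u$ is constant, then $\{p,p'\}=\{p_-,p_+\}$, but $\Psi(p_-)>\Psi(p_+)$. Otherwise, $p'=1-p$ and
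$$0=\Psi'(p)+\Psi'(1-p)=8-36p(1-p).$$
Then $\{p,p'\}=\{1/3,2/3\}$, but $\Psi(1/3)=19/27$ and $\Psi(2/3)=16/27$. Both cases are contradictory, so the order is three.

**(d)** Let $\hat r(a)=\mathbb Ee^{2\pi\mathrm iaY/c}$ for $a\in\mathbb Z_c$. View the tuples of a tree as edges. At frequencies $(a_e)$, the law of their weak labels has Fourier coefficient $\prod_v\hat r(b_v)$, where $b_v=\sum_{e\ni v}a_e$.

A single edge reveals $\hat r(a)^2$. The star with $c-1$ edges reveals $\hat r(a)^{c-1}\overline{\hat r(a)}$. Since $c$ is odd, this changes sign with $\hat r(a)$. The two values therefore determine $\hat r(a)$, and the order is at most $c-1$.

For the lower bound, take
$$r^\pm_y=\frac1c\Big(1\pm\frac12\cos\frac{2\pi y}c\Big).$$
These marginals differ at every class. Their transforms are supported on $\{-1,0,1\}$ and have opposite signs at $\pm1$. A coefficient can differ between them only if all $b_v$ lie in $\{-1,0,1\}$ and an odd number are nonzero.

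Let $\chi_v=\pm1$ be a proper two-colouring of the tree. Then $\sum_v\chi_vb_v\equiv0\pmod c$. As an integer this sum is odd, so its absolute value is at least $c$. The tree thus has at least $c$ vertices and $c-1$ edges.

**(e)** Let $a$ be uniform and independent of $z$, with $\mathbb P(z=1)=p$. Given all the $z_i$ and any one $a_i$, the weak label is a bijective function of the other two $a_i$. So it is uniform given any single hidden label. The one-cell partitions therefore satisfy (3) for any two values of $p$. Every $r_j$ depends on $p$, so by Theorem 2 its order is infinite. ∎
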